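# The price of one gradient per sample: gradient transport beyond quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit gradient transport lets a method that evaluates one gradient per sample imitate a batch method, provided all sample losses are quadratics with a common Hessian. We study what remains possible without this assumption. Let the objective be convex, with initial suboptimality at most $\Delta$. Suppose that, on an ellipsoid containing the initial sublevel set, its Hessian stays within a constant factor of a matrix $H$ with spectrum in $[\mu,\kappa\mu]$, and the gradient noise is sub-exponential with covariance at most $\Sigma$. We give a nested transport method that attains the risk $O(\operatorname{tr}(\Sigma H^{-1})/n)$, outside an event of small probability, once $n$ exceeds
$$\sqrt\kappa+\frac{\operatorname{tr}(\Sigma H^{-1/2})}{\Delta\sqrt\mu}$$
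by a subpolynomial factor. In high dimension, this many samples are necessary up to a logarithm, for every noise spectrum and every algorithm that uses one gradient per sample. The condition on the Hessian cannot be dropped. We construct smooth, strongly convex, high-dimensional problems with additive noise on which the empirical risk minimizer has risk at most $\Delta/(2n)$, yet every such algorithm needs $\Omega(\kappa^{4/7})$ samples to halve the initial error. Noise that is harmless to the batch solution can therefore rule out Nesterov's rate.

## 1 Introduction

Consider the convex objective
$$f(\theta)=\mathbb E_x[f(\theta,x)],\qquad\theta\in\mathbb R^d,$$
with minimizer $\theta^*$ and minimum $f^*$. A *one-query algorithm* chooses a point $\theta_t$ and receives an unbiased gradient $g(\theta_t,x_t)=\nabla f(\theta_t)+\epsilon(\theta_t,x_t)$ at a fresh sample $x_t$. It has no other access to that sample. It may be randomized and may use unlimited memory and computation. Stochastic gradient (SG), heavy ball and Adam are of this form.

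The natural benchmark is the empirical risk minimizer (ERM). If $H$ is the Hessian and $\Sigma$ the noise covariance at $\theta^*$, then under standard regularity conditions its excess risk is asymptotically $\tau/(2n)$, where $\tau=\operatorname{tr}(\Sigma H^{-1})$. Averaged SG eventually matches this risk [2], but the remainder terms in its finite-sample bounds can dominate for a long time [3]. Worst-case optimal methods guarantee a risk of order $\operatorname{tr}\Sigma/(\mu n)$ [10], which can be $\kappa$ times larger. How many samples does a one-query algorithm need before it performs like the ERM?

On quadratics, averaging and acceleration can be combined [4, 5]. Arnold et al. [1] introduced implicit gradient transport (IGT), which keeps an average of past gradients up to date by evaluating each new gradient at an extrapolated point. Their analysis requires all sample losses to be quadratics with the same Hessian. They identify this assumption and the dependence on conditioning as the limitations of their basic guarantee. Cutkosky and Mehta [21] later used the extrapolation for nonconvex objectives with Lipschitz Hessian.

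Beyond quadratics, several methods obtain better finite-sample guarantees by leaving the one-query model. Streaming SVRG [6], ROOT-SGD [7] and VISOR [8] evaluate a sample at two points. The method of Chen, Ding and Fang [9] uses the features of a generalized linear model. Jiang and Pananjady [8] also show that averaged SG can be far from optimal at realistic sample sizes, but that result concerns one particular algorithm.

We prove three results:

a) When the Hessian varies by a bounded factor, a nested form of transport reaches the order of the batch risk after about $\sqrt\kappa+\operatorname{tr}(\Sigma H^{-1/2})/(\Delta\sqrt\mu)$ samples (Theorem 3.1). The Hessian need not be continuous, and the sample Hessians need not be equal.

b) In high dimension, no one-query algorithm can lower this threshold by more than a logarithmic factor (Theorem 4.1).

c) When the Hessian varies freely, the threshold is no longer valid. On problems where it is $O(\sqrt\kappa)$, one may need $\Omega(\kappa^{4/7})$ samples (Theorem 5.1).

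## 2 Sample reuse and other approaches to matching the batch solution

We write $\|u\|_Q^2=u^\top Qu$. If $f$ is not twice differentiable, $H\preceq\nabla^2f\preceq H'$ means that $f-\frac12\|\cdot\|_H^2$ and $\frac12\|\cdot\|_{H'}^2-f$ are convex. The letter $C$ denotes absolute constants.

### 2.1 Two gradients per sample

Call the noise *additive* if $\epsilon(\theta,x)$ does not depend on $\theta$, so that all sample losses have the same Hessian. Suppose also that $\mu I\preceq H\preceq\nabla^2f\preceq LI$ everywhere, and let $\kappa=L/\mu$. The ERM solves $\nabla f(\theta)=-\bar\epsilon$, where $\bar\epsilon$ is the mean noise of the sample. Strong convexity gives
$$\mathbb E f(\theta_{\rm ERM})-f^*\le\tfrac12\mathbb E\|\bar\epsilon\|_{H^{-1}}^2=\frac{\tau}{2n}\qquad\text{for every }n\ge1.\tag{1}$$

With two gradients per sample, $g(\theta,x)-g(\theta_0,x)$ is noiseless. After averaging $n$ gradients at $\theta_0$, one can therefore run Nesterov's method exactly on the empirical objective. Up to logarithms, this takes $\sqrt\kappa$ further samples. The statistical cost and the optimization cost add.

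### 2.2 One gradient per sample

Transport replaces the second gradient by an extrapolation. Noise then pushes the query points far from the optimum, where a non-quadratic function may reveal little about it.

A heuristic count predicts the cost of staying close. An accelerated method corrects the directions of curvature $\lambda$ about $\sqrt{\lambda/\mu}$ times. Keeping the noise of each correction below the initial error $\Delta$ takes about $\operatorname{tr}(\Sigma(H+\lambda I)^{-1})/\Delta$ samples. Summing over dyadic $\lambda$ gives about $\operatorname{tr}(\Sigma H^{-1/2})/(\Delta\sqrt\mu)$. The next two sections make this count rigorous.

## 3 Reaching the batch risk through nested transport

### 3.1 Transport without a constant Hessian

**Assumption 3.1.** The function $f$ is convex and differentiable, and $f(\theta_0)-f^*\le\Delta$. There are $\alpha\ge1$ and a matrix $H$ with $\mu I\preceq H\preceq LI$ such that
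$$H\preceq\nabla^2f\preceq\alpha H\quad\text{on}\quad\Theta=\{\theta:\|\theta-\theta^*\|_H<7\sqrt\Delta\}.$$

**Assumption 3.2.** On $\Theta$, the noise has mean zero and covariance at most $\Sigma\ne0$. For some $M\ge1$ and all $\theta\in\Theta$, $\lambda\ge0$ and $p\ge2$,
$$\big(\mathbb E\|\epsilon(\theta,x)\|^p_{(H+\lambda I)^{-1}}\big)^{1/p}\le Mp\sqrt{\operatorname{tr}(\Sigma(H+\lambda I)^{-1})}.$$

By Minkowski's inequality, the moment bound holds whenever $\|\langle u,\epsilon\rangle\|_{L^p}\le Mp\|u\|_\Sigma$ for all $u$. Define
$$\kappa=\frac L\mu,\qquad\tau=\operatorname{tr}(\Sigma H^{-1}),\qquad N=\frac{\operatorname{tr}(\Sigma H^{-1/2})}{\Delta\sqrt\mu}.$$
Then
$$\frac\tau\Delta\le N\le\sqrt{\frac\tau\Delta\cdot\frac{\operatorname{tr}\Sigma}{\mu\Delta}}\le\sqrt\kappa\,\frac\tau\Delta.\tag{2}$$
Thus $N$ is at most the geometric mean of the sample sizes at which the ERM bound and the worst-case SG bound fall below $\Delta$.

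Our basic step uses the extrapolation of IGT in reverse. Given a gradient estimate $v$ at $\theta$ and a gain $A>0$, we look for a point $y$ with $\nabla f(y)\approx(1-A)v$ and set
$$\theta^+=\theta+\frac{y-\theta}{\alpha A}.$$
For $\alpha=1$ and $A=t+1$, this reads $y=\theta^++t(\theta^+-\theta)$, the query point of [1]. In general it is a damped Newton step whose matrix is an averaged Hessian. Any error in $y$ is divided by $A$, so a rough solver yields an accurate one.

### 3.2 Combining transport and acceleration

We find $y$ by the accelerated proximal point method [14] and solve its subproblems recursively, as in recursive preconditioning [15]. Acceleration magnifies the errors of the subproblems. Transport removes this loss at each level, so it does not compound.

Fix $B\ge2$ and let $J=\lfloor\log_B\kappa\rfloor+1$. Put $\lambda_k=LB^{-k}$ for $k<J$ and $\lambda_J=0$. A *level-$k$ problem* is a function $\phi$ equal to $f+\frac{\lambda_k}2\|\cdot\|^2$ plus a known affine term. Let $\beta=1-1/(8\alpha^2)$. The other parameters are given in Appendix A.

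**Algorithm 1: Nested transport**

$\mathrm{Step}_k(\phi,\theta,r,m)$:

1. Let $v$ be the mean of $m$ fresh stochastic gradients of $\phi$ at $\theta$.
2. If $k=0$, return $\theta-v/(2\alpha L)$.
3. Set $A=G\omega/r$, $\ \tilde\phi=\phi+(A-1)\langle v,\cdot\rangle$, $\ \nu=\lambda_{k-1}-\lambda_k$ and $y_0=c_0=\theta$.
4. For $t=1,\dots,T$, set
$$y_t=\mathrm{Solve}_{k-1}\big(\tilde\phi+\tfrac\nu2\|\cdot-c_{t-1}\|^2,\ \theta\big),\qquad c_t=y_t+\tfrac{\sqrt{B+1}-1}{\sqrt{B+1}+1}(y_t-y_{t-1}).$$
5. Set $\hat y=\mathrm{Solve}_{k-1}(\tilde\phi+\frac\nu2\|\cdot-y_T\|^2,\ \theta)$ and return $\theta+(\hat y-\theta)/(\alpha A)$.

$\mathrm{Solve}_k(\phi,\theta)$: Set $r=G^2\omega$. While $r>\omega$, set $\theta\leftarrow\mathrm{Step}_k(\phi,\theta,r,m_k)$ and $r\leftarrow\beta r$. Return $\theta$.

Main loop: For $i=0,\dots,K-1$, set $\theta_{i+1}=\mathrm{Step}_J(f,\theta_i,r_i,n_i)$. Return $\hat\theta=\theta_K$.

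The method stores $O(J)$ vectors. It needs the scalars $\mu,L,\alpha,M,\Delta,\tau,N$, but neither $H$ nor $\Sigma$.

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold, and let $0<\delta\le1/2$. Put*
$$\ell=\log\frac{8n\kappa\alpha M(1+\Delta/\tau)}{\delta},\qquad\Lambda=\frac{\alpha M\ell}\delta.$$
*There is an absolute constant $C$ such that, if*
$$n\ge\Lambda^C\exp\!\big(C\sqrt{\log(2\kappa)\log\Lambda}\big)\,(\sqrt\kappa+N),\tag{3}$$
*then Algorithm 1 uses at most $n$ samples, and there is an event $\mathcal G$ of probability at least $1-n^{-2}$ for which*
$$\mathbb E\big[(f(\hat\theta)-f^*)\mathbf 1_{\mathcal G}\big]\le(1+\delta)\,c(\alpha)\,\frac{\tau}{2n},\qquad c(\alpha)=\big(1-(1-\alpha^{-2})^{1/3}\big)^{-3}.$$

Appendix A contains the proof. We have $c(\alpha)\le27\alpha^6$, and $c(\alpha)\to1$ as $\alpha\to1$, which recovers the constant in (1). For fixed $\alpha,M,\delta$ and any fixed $a>0$, the prefactor in (3) is at most $\kappa^a$ times a polynomial in $\ell$.

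## 4 The threshold is necessary

The lower bound holds for every pair of curvature and noise matrices, after they are repeated in high dimension.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $\mu I\preceq H_0\preceq LI$, let $\Sigma_0\ne0$ be positive semidefinite, and let $\Delta>0$. Define $\tau$ and $N$ from $(H_0,\Sigma_0)$, and suppose*
$$n\le c\Big(\sqrt\kappa+\frac N{\log(2\kappa)}\Big).$$
*There are a dimension $d$ and a problem on $\mathbb R^d$ with additive Gaussian noise that satisfies Assumptions 3.1 and 3.2 with $\alpha=M=1$ and the same $\mu,L,\Delta,\tau,N$. For every one-query algorithm using $n$ samples, some rotation of this problem gives*
$$\mathbb P\big(f(\hat\theta)-f^*\ge\Delta/36\big)\ge0.9.$$

The proof is in Appendix C. The objective is exactly quadratic on $\Theta$ and grows linearly far away. So the assumption of [1] holds on a region several times larger than the initial sublevel set, and this is still not enough.

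On this problem the ERM has excess risk $\frac12\|\bar\epsilon\|^2_{H^{-1}}$ whenever that quantity is below $25\Delta$. It therefore needs only about $\tau/\Delta$ samples. If the noise lies in directions of curvature $L$, then $N=\sqrt\kappa\,\tau/\Delta$, and the two costs of Section 2.1 multiply.

Together, Theorems 3.1 and 4.1 describe an abrupt transition. Below the threshold, a constant fraction of the initial error can remain. A subpolynomial factor above it, the order of the batch risk is attainable.

## 5 Impact of a freely varying Hessian

The batch guarantee (1) needs only $\nabla^2f\succeq H$. One might hope that Theorem 3.1 survives when $\nabla^2f\preceq\alpha H$ is weakened to ordinary smoothness. It does not.

**Theorem 5.1.** *Let $q\ge4$ be an integer, $\kappa=1.5\cdot10^6q^{14}$ and $n\le q^8/4$. In sufficiently high dimension there is a problem with the following properties, where $\Delta=f(\theta_0)-f^*$.*

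1. *Everywhere, $\mu I\preceq H\preceq\nabla^2f\preceq LI$, with $L/\mu=\kappa$.*
2. *The noise is additive, satisfies the moment bound of Assumption 3.2 with $M=1$, and obeys $\|\epsilon\|^2_{H^{-1}}\le\Delta$ almost surely.*
3. *For every one-query algorithm using $n$ samples, some rotation of the problem gives $\mathbb P(f(\hat\theta)-f^*\ge\Delta/2)\ge0.9$.*

The proof is in Appendix D. Here $\tau\le\Delta$, so the ERM has risk at most $\Delta/(2n)$ at every sample size, and $N\le\sqrt\kappa$ by (2). With two gradients per sample, about $\sqrt\kappa$ samples suffice. With one, $\Omega(\kappa^{4/7})$ are needed.

The objective contains a chain of about $\sqrt\kappa$ links, which must be discovered in order. Each sample places its noise in a random block of coordinates, where it cannot be cancelled in fewer than $q$ steps. Moving along a recent gradient carries this noise into the next query. There it activates a piece of the objective that belongs to that block and hides the next link. Most links therefore cost $q$ samples.

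Accelerated methods are known to accumulate adversarial oracle errors [13]. In Theorem 5.1 the errors are independent, centered and unrelated to the query.

## 6 Conclusion and open questions

When the Hessian varies by a bounded factor, the dimension-free cost of reaching the batch risk with one gradient per sample is $\sqrt\kappa+N$, up to subpolynomial factors, and nested transport attains it. For general smooth strongly convex objectives, the cost can be polynomially larger.

We do not claim that the exponent $4/7$ or the dependence on $\alpha$ is optimal. Both lower bounds use a dimension larger than the sample size, so the fixed-dimension problem remains open. Algorithm 1 has large constants, needs problem parameters, and has not been tested experimentally. A single-loop version that needs no tuning would be of interest.

## References

[1] S. Arnold, P.-A. Manzagol, R. Babanezhad, I. Mitliagkas, N. Le Roux. Reducing the variance in online optimization by transporting past gradients. NeurIPS, 2019.

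[2] B. Polyak, A. Juditsky. Acceleration of stochastic approximation by averaging. SIAM J. Control Optim., 1992.

[3] F. Bach, E. Moulines. Non-asymptotic analysis of stochastic approximation algorithms for machine learning. NeurIPS, 2011.

[4] A. Dieuleveut, N. Flammarion, F. Bach. Harder, better, faster, stronger convergence rates for least-squares regression. JMLR, 2017.

[5] P. Jain, S. Kakade, R. Kidambi, P. Netrapalli, A. Sidford. Accelerating stochastic gradient descent for least squares regression. COLT, 2018.

[6] R. Frostig, R. Ge, S. Kakade, A. Sidford. Competing with the empirical risk minimizer in a single pass. COLT, 2015.

[7] C. J. Li, W. Mou, M. Wainwright, M. Jordan. ROOT-SGD: Sharp nonasymptotics and asymptotic efficiency in a single algorithm. COLT, 2022.

[8] L. Jiang, A. Pananjady. Instance-optimal stochastic convex optimization: Can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657, 2026.

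[9] Q. Chen, S. Ding, C. Fang. Accelerating single-pass SGD for generalized linear prediction. arXiv:2603.01951, 2026.

[10] S. Ghadimi, G. Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II. SIAM J. Optim., 2013.

[11] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[12] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.

[13] O. Devolder, F. Glineur, Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. Math. Program., 2014.

[14] H. Lin, J. Mairal, Z. Harchaoui. A universal catalyst for first-order optimization. NeurIPS, 2015.

[15] D. Spielman, S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. SIAM J. Matrix Anal. Appl., 2014.

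[16] M. Schmidt, N. Le Roux, F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. NeurIPS, 2011.

[17] D. Azagra, E. Le Gruyer, C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. J. Funct. Anal., 2018.

[18] D. Burkholder. Sharp inequalities for martingales and stochastic integrals. Astérisque 157–158, 1988.

[19] M. Gil'. *Operator Functions and Localization of Spectra*. Springer, 2003.

[20] J. Diakonikolas, C. Guzmán. Lower bounds for parallel and randomized convex optimization. JMLR, 2020.

[21] A. Cutkosky, H. Mehta. Momentum improves normalized SGD. ICML, 2020.

[22] S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. FOCS, 2023.

[23] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

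## A Proof of Theorem 3.1

Auxiliary notation is local to each appendix.

### A.1 Three known results

**(F1) Extension [17].** Suppose that values and gradients of $u$ are given on a subset of a Euclidean space, and that for all $y,z$ in this subset
$$u(y)\ge u(z)+\langle\nabla u(z),y-z\rangle+\tfrac1{2b}\|\nabla u(y)-\nabla u(z)\|^2.$$
Then they extend to a convex $b$-smooth function on the whole space.

**(F2) Moments [18].** Hilbert-valued martingale differences satisfy $\|\sum X_i\|_{L^p}\le p(\sum\|X_i\|_{L^p}^2)^{1/2}$ for $p\ge2$.

**(F3) Inexact acceleration [16, Proposition 4].** Let $\psi$ be $\nu$-smooth and $\nu/\chi$-strongly convex, with minimizer $y^*$. Run Nesterov's method with stepsize $1/\nu$, momentum $(\sqrt\chi-1)/(\sqrt\chi+1)$ and gradient errors $e_i$. With $a=1-\chi^{-1/2}$,
$$\sqrt{\psi(y_t)-\psi^*}\le a^{t/2}\sqrt{2(\psi(y_0)-\psi^*)}+\sqrt{2\chi/\nu}\sum_{i\le t}a^{(t-i)/2}\|e_i\|.$$
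In particular, if $\|e_i\|\le\sqrt\nu\,\omega$ for $i\le t$, then
$$\sqrt\nu\|y_t-y^*\|\le\sqrt{2\chi}\,e^{-t/(2\sqrt\chi)}\sqrt{2(\psi(y_0)-\psi^*)}+4\chi^{3/2}\omega.\tag{4}$$

### A.2 Reduction to global Hessian bounds

Let $\Theta'=\{\|\theta-\theta^*\|_H\le2\sqrt\Delta\}$. Convexity and Assumption 3.1 give $\theta_0\in\Theta'$. We claim that $f|_{\Theta'}$ extends to a function with $H\preceq\nabla^2f\preceq\alpha H$ everywhere. This is clear if $\alpha=1$.

Otherwise, work in the inner product defined by $H$, and let $u=f-\frac12\|\cdot\|_H^2$ and $b=\alpha-1$. For $y,z\in\Theta'$, the function $u-\langle\nabla u(z),\cdot\rangle$ is minimized over $\Theta$ at $z$. A gradient step for this function from $y$, with stepsize $1/b$, has length at most $\|y-z\|_H\le4\sqrt\Delta$, so it stays in $\Theta$. The descent inequality for this step is the hypothesis of (F1), which proves the claim.

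We analyze the algorithm on the extension, using the original oracle on $\Theta'$ and exact gradients elsewhere. We will show that, on $\mathcal G$, all queries and the output lie in $\Theta'$. The original and extended runs then coincide on $\mathcal G$.

### A.3 Parameters and sample count

Let $\varrho=\sqrt{1-\alpha^{-2}}\le1-1/(2\alpha^2)$. Choose a large absolute constant $C_1$, then a large absolute constant $C_2$, and set
$$K=\lceil C_1\alpha^2\ell\rceil,\qquad\eta=\Lambda^{-C_2}\le\frac1{16\alpha^2},\qquad\log B=\sqrt{\log(2\kappa)\log\Lambda},\qquad\chi=B+1,$$
$$W=21\chi^{3/2},\qquad G=\frac{2W}\eta,\qquad\omega=\frac{\sqrt\Delta}{4JG^2},\qquad T=\lceil4\sqrt\chi\log G\rceil.$$
The batch sizes, with the convention $0^0=1$, are
$$m_k=\Big\lceil\Big(\frac{25M\ell^2}{\eta\omega}\Big)^2N\Delta\sqrt{\frac\mu{\lambda_k}}\Big\rceil,\qquad n_i=\Big\lceil\frac{\delta n}{4K}+(1-\delta)n(1-\varrho^{2/3})\varrho^{2(K-1-i)/3}\Big\rceil.$$
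The radii of the main loop are
$$r_i=\max\{\beta^i\sqrt{2\Delta},\ 16\alpha^2s\},\qquad s=50M\ell^2\sqrt{K\tau/(\delta n)}.$$

A level-$k$ step makes at most $C\alpha^2\sqrt B\log^2G$ steps at level $k-1$. Since $B^{J-k}\le B\lambda_k/\mu$, the total number of steps at a level $k<J$ is at most
$$K(C\alpha^2\log^2G)^J\sqrt{B\lambda_k/\mu}.$$
Multiply by $m_k$, sum over $k$, and use $J,\log G\le C\ell$. The levels below $J$ use at most
$$(\Lambda B)^C\Lambda^{CJ}(\sqrt\kappa+N)$$
samples. As $J\le1+\sqrt{\log(2\kappa)/\log\Lambda}$, condition (3) makes this at most $\delta n/2$. It also gives $K\le\delta n/4$, so that $\sum n_i\le n-\delta n/2$. The total is at most $n$. Finally, (3) and $\tau\le N\Delta$ give $s\le\omega$, and hence $r_i\le\sqrt{2\Delta}$.

Let $Q_k=H+\lambda_kI$. Define $\mathcal G$ as the event that the mean noise of every batch, of size $m$ at level $k$, satisfies
$$\|\bar\epsilon\|_{Q_k^{-1}}\le25M\ell^2\sqrt{\operatorname{tr}(\Sigma Q_k^{-1})/m}.$$
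By Assumption 3.2, (F2) and Markov's inequality with $p=3\ell$, each batch violates this with conditional probability at most $n^{-3}$. So $\mathbb P(\mathcal G)\ge1-n^{-2}$.

For $k<J$ we have $Q_k^{-1}\preceq\lambda_k^{-1/2}H^{-1/2}$. On $\mathcal G$, the noise norm is therefore at most $\eta\omega$ at the levels below $J$. In the main loop it is at most $s$.

### A.4 The recursion

For a level-$k$ problem $\phi$ with minimizer $\theta_\phi$, write $Q=Q_k$ and call $\mathcal E(\theta)=\sqrt{2(\phi(\theta)-\min\phi)}$ the *error* of $\theta$. Since $Q\preceq\nabla^2\phi\preceq\alpha Q$,
$$\|\theta-\theta_\phi\|_Q\le\mathcal E(\theta)\le\|\nabla\phi(\theta)\|_{Q^{-1}}\le\sqrt\alpha\,\mathcal E(\theta).\tag{5}$$
The last inequality shows that $\mathcal E$ is $\sqrt\alpha$-Lipschitz in $\|\cdot\|_Q$.

For any $y,\theta$ there is also a symmetric $\bar Q$ with
$$\nabla\phi(y)-\nabla\phi(\theta)=\bar Q(y-\theta),\qquad Q\preceq\bar Q\preceq\alpha Q.\tag{6}$$
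To obtain it, mollify $\phi$, average its Hessian along the segment, and pass to a convergent subsequence.

**Lemma A.1.** *The following statements hold on $\mathcal G$.*

*(a) Let $1\le k\le J$. If a call to $\mathrm{Step}_k$ has $\mathcal E(\theta)\le r$ and $\|\bar\epsilon\|_{Q^{-1}}\le\min\{\omega,r\}$, then its output satisfies*
$$\mathcal E(\theta^+)\le\varrho\,\mathcal E(\theta)+\|\bar\epsilon\|_{Q^{-1}}+\eta r,$$
*and all its queries are within $H$-distance $2kG^2\omega$ of $\theta$.*

*(b) Let $0\le k<J$. If a call to $\mathrm{Solve}_k$ starts with error at most $G^2\omega$, then it ends with error at most $\omega$, and all its queries are within $H$-distance $2(k+1)G^2\omega$ of its start.*

*Proof.* We use induction on $k$.

**Level 0.** Here $LI\preceq Q\preceq2LI$. An exact gradient step multiplies the error by at most $\sqrt{1-1/(2\alpha)}$. The noise adds at most $\|\bar\epsilon\|_{Q^{-1}}\le\eta r$. An error of at most $r$ thus becomes at most $\beta r$. By (5), all iterates are within $G^2\omega$ of the minimizer. This proves (b) for $k=0$.

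**From (b) at level $k-1$ to (a) at level $k$.** Let $y^*$ minimize $\tilde\phi$. We have
$$\nabla\tilde\phi(\theta)=A\nabla\phi(\theta)+(A-1)\bar\epsilon.$$
By (5), the error of $\theta$ for $\tilde\phi$ is at most $2\sqrt\alpha\,G\omega\le\tilde r$, where $\tilde r=G^2\omega/W$.

Let $\psi(c)=\min_y\{\tilde\phi(y)+\frac\nu2\|y-c\|^2\}$. Since $\nu I\preceq BQ$, this function is $\nu$-smooth and $\nu/\chi$-strongly convex. It has the same minimum and minimizer as $\tilde\phi$, and $\psi\le\tilde\phi$. A gradient step on $\psi$ with stepsize $1/\nu$ leads to the proximal point. Line 4 is therefore Nesterov's method on $\psi$. Since $Q_{k-1}\succeq\nu I$, a subproblem solved to error $\omega$ produces a gradient error of at most $\sqrt\nu\,\omega$.

Suppose the first $t$ subproblems have been solved to error $\omega$. Then (4) gives $\sqrt\nu\|y_i-y^*\|\le5\chi^{3/2}\tilde r$ for $i\le t$. The center $c$ of the next subproblem thus satisfies $\sqrt\nu\|c-\theta\|\le20\chi^{3/2}\tilde r$. The initial error of that subproblem is at most
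$$\big(\tilde r^2+\nu\|c-\theta\|^2\big)^{1/2}\le W\tilde r=G^2\omega.$$
So (b) applies to every subproblem. All of them start at $\theta$, which gives the claim about the queries.

By the choice of $T$, we have $\sqrt\nu\|y_T-y^*\|\le5\chi^{3/2}\omega$. Comparing $\hat y$ with $y^*$ in the last subproblem gives
$$\|\hat y-y^*\|_Q^2\le2\big(\tilde\phi(\hat y)-\tilde\phi(y^*)\big)\le\nu\|y_T-y^*\|^2+\omega^2\le W^2\omega^2.$$

Apply (6) to $y^*$ and $\theta$. It yields
$$\frac{\hat y-\theta}A=-\bar Q^{-1}\nabla\phi(\theta)+w,\qquad w=\frac{1-A}A\bar Q^{-1}\bar\epsilon+\frac{\hat y-y^*}A.$$
Since $\|\bar Q^{-1}\bar\epsilon\|_Q\le\|\bar\epsilon\|_{Q^{-1}}\le\omega$ and $A=G\omega/r$,
$$\|w\|_Q\le\|\bar\epsilon\|_{Q^{-1}}+(1+W)r/G\le\|\bar\epsilon\|_{Q^{-1}}+\eta r.$$
As $\nabla^2\phi\preceq\alpha\bar Q$, the step $-\alpha^{-1}\bar Q^{-1}\nabla\phi(\theta)$ decreases $\mathcal E^2$ by at least
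$$\alpha^{-1}\|\nabla\phi(\theta)\|_{\bar Q^{-1}}^2\ge\alpha^{-2}\mathcal E(\theta)^2.$$
The remaining displacement $w/\alpha$ adds at most $\|w\|_Q$ to $\mathcal E$. This proves (a).

**From (a) to (b) at level $k$.** In $\mathrm{Solve}_k$ the noise norm is at most $\eta\omega\le\eta r$, and $\varrho+2\eta\le\beta$. The bound $\mathcal E\le r$ is therefore maintained. The iterates stay within $2G^2\omega$ of the start, and (a) locates the other queries. ∎

### A.5 The main loop

Now take $\phi=f$ and work on $\mathcal G$. Since $s\le r_i/(16\alpha^2)$, Lemma A.1(a) gives $\mathcal E(\theta_i)\le r_i$ by induction. All queries and the output are then within $\sqrt{2\Delta}+2JG^2\omega\le2\sqrt\Delta$ of $\theta^*$, as Section A.2 requires.

Unroll the same inequality, using $\varrho\le\beta$ and $\sum_j\varrho^j\le2\alpha^2$:
$$\mathcal E(\hat\theta)\le\sum_{i<K}\varrho^{K-1-i}\|\bar\epsilon_i\|_{H^{-1}}+(K+1)\beta^{K-1}\sqrt{2\Delta}+32\alpha^4\eta s.$$
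The choices of $C_1$ and $C_2$ make each of the last two terms at most $\delta\sqrt{\tau/n}$. Also $\mathbb E\|\bar\epsilon_i\|_{H^{-1}}^2\le\tau/n_i$. Minkowski's inequality and the definition of $n_i$ give
$$\|\mathcal E(\hat\theta)\mathbf 1_{\mathcal G}\|_{L^2}\le\Big((1-\delta)^{-1/2}(1-\varrho^{2/3})^{-3/2}+2\delta\Big)\sqrt{\tau/n}.$$
Square this bound and use $\delta/20$ in place of $\delta$, which only changes $C$ in (3). ∎

## B A reduction to span algorithms

Random rotations are a standard tool for oracle lower bounds [12]. The following form is close to the Krylov reduction of [22]. Take $\theta_0=0$, and regard the output as query $n+1$. The rotation of a problem by an orthogonal matrix $O$ has objective $f(O\theta)$ and oracle $O^\top g(O\theta,x)$.

**Lemma B.1.** *Run a one-query algorithm on a uniformly random rotation of a fixed problem. Express its queries $\theta_t$ and the responses $g_t$ in the coordinates of the fixed problem. The run can be realized together with independent standard Gaussian vectors $\zeta_1,\dots,\zeta_{n+1}$, independent of the samples, so that*
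$$\theta_t\in\operatorname{span}(g_1,\dots,g_{t-1},\zeta_1,\dots,\zeta_t)\qquad\text{for all }t\le n+1.$$

*Proof.* Condition on the samples and on the seed of the algorithm, and reveal $O$ only as it is needed. At each moment, $O$ is known on a subspace $V'$ with image $V$, and it is uniform among the orthogonal extensions of this partial map.

If a query has a component orthogonal to $V'$, the direction of that component is mapped to a uniform unit vector of $V^\perp$. Realize this vector as the normalized projection of $\zeta_t$ on $V^\perp$. If a response has a component orthogonal to $V$, draw its preimage in the same way, using separate randomness. By induction, $V$ stays inside the span of the responses and of the $\zeta_t$ drawn so far. ∎

It therefore suffices to prove a lower bound for all sequences in these spans, on an event of high probability. Averaging over $O$ then gives a fixed bad rotation for each algorithm.

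## C Proof of Theorem 4.1

Rescale $\theta$ and the noise so that $\Delta=1/2$. Diagonalize $H_0$, with eigenvalues $h_i$, and let $s_i$ be the diagonal entries of $\Sigma_0$ in this basis. Put
$$\tau_b=\sum_{i:\,h_i\ge b}s_i/h_i.$$
Then $N/2=\sum_i(s_i/h_i)\sqrt{h_i/\mu}\le\sum_{0\le l\le\log_4\kappa}2^{l+1}\tau_{4^l\mu}$. For a small enough constant $c$, there is therefore a $b\in[\mu,L]$ for which one of the following holds:

- (i) $b=L$ and $n\le\sqrt\kappa/2$.
- (ii) $n\le10^{-4}\tau_b\sqrt{b/\mu}$.

Let $D=\lfloor\frac12\sqrt{b/\mu}\rfloor$.

**Lemma C.1.** *There are nodes $\lambda_j\in[\mu,b]$ and probability weights $\pi_j$ such that every polynomial $P$ of degree at most $D$ satisfies $|P(0)|\le2\sum_j\pi_j|P(\lambda_j)|$.*

*Proof.* One node suffices if $D=0$. Otherwise, take the $D+1$ extrema of the Chebyshev polynomial of degree $D$ on $[\mu,b]$. Interpolation gives $P(0)=\sum a_jP(\lambda_j)$, where the $a_j$ alternate in sign. Apply this identity to the Chebyshev polynomial itself:
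$$\sum|a_j|=\cosh\big(2D\operatorname{artanh}\sqrt{\mu/b}\big)\le\cosh(\log3)<2.$$
Take $\pi_j$ proportional to $|a_j|$. ∎

The next inequality is known [19]. We include its short proof.

**Lemma C.2.** *A strictly lower triangular matrix $R$ satisfies $\|R^j\|\le\|R\|_F^j/\sqrt{j!}$.*

*Proof.* Let $\rho_t$ be the squared norm of row $t$. For a unit vector $v$, put $F_j(t)=\sum_{i\le t}(R^jv)_i^2$. By Cauchy–Schwarz, $F_j(t)\le\sum_{i\le t}\rho_iF_{j-1}(i-1)$. Iterating gives $\|R^jv\|^2\le\sum_{i_1>\dots>i_j}\rho_{i_1}\cdots\rho_{i_j}\le(\sum_i\rho_i)^j/j!$. ∎

**The problem.** For a large $m$, set
$$H=(H_0\oplus\operatorname{diag}(\lambda_j))\otimes I_m,\qquad\Sigma=(\Sigma_0\oplus0)\otimes I_m/m.$$
This preserves $\tau$ and $N$. The space splits into $m$-dimensional *noise blocks*, with eigenvalues $h_i$, and *signal blocks*, with eigenvalues $\lambda_j$. Let $\theta^*$ vanish on the noise blocks and have squared $H$-norm $\pi_j$ on signal block $j$.

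Let $f(\theta)=\psi(\|\theta-\theta^*\|_H)$, where $\psi(r)=r^2/2$ for $r\le5$ and $\psi(r)=5r-25/2$ otherwise. Let the noise be $\mathcal N(0,\Sigma)$. Since $7\sqrt\Delta<5$, both assumptions hold with $\alpha=M=1$. Every response has the form
$$g_t=Hw_t+\epsilon_t,\qquad w_t=\vartheta_t(\theta_t-\theta^*),\qquad0<\vartheta_t\le1,\qquad\|w_t\|_H\le5.$$

**The span equations.** Stack the $w_t,g_t,\epsilon_t,\zeta_t$ as the rows of matrices $W,Y,E,Z$, and put $e=-\theta^*$. By Lemma B.1,
$$W=\vartheta e^\top+UY+U'Z,\qquad(\hat\theta-\theta^*)^\top=e^\top+a^\top Y+a'^\top Z,$$
where $U$ is strictly lower triangular. The coefficients may depend on the whole run, but they are the same in all blocks.

In a block with eigenvalue $h$, we have $Y=hW+E$. Define
$$R_h=hU(I-hU)^{-1},\qquad a_h^\top=ha^\top(I-hU)^{-1},\qquad P(h)=1+a_h^\top\vartheta.$$
Solving for $Y$ gives, modulo linear combinations of the rows of $Z$,
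$$hW=R_hE+h(I-hU)^{-1}\vartheta e^\top,\qquad(\hat\theta-\theta^*)^\top=P(h)e^\top+h^{-1}a_h^\top E.$$

In each block, normalize the nonzero vectors among $e$ and the rows of $E$ and $Z$. Their Gram matrix tends to the identity in probability as $m\to\infty$. In noise block $i$, the rows of $E$ have squared norms tending to $s_i$.

Write $r=\|\hat\theta-\theta^*\|_H$. For large $m$, the following therefore hold with probability at least $0.9$, simultaneously for all coefficients:
$$25n\ge\sum_t\|w_t\|_H^2\ge\frac14\sum_i\frac{s_i}{h_i}\|R_{h_i}\|_F^2,\tag{7}$$
$$r^2\ge\frac14\sum_i\frac{s_i}{h_i}\|a_{h_i}\|^2+\frac14\sum_j\pi_jP(\lambda_j)^2.\tag{8}$$

**Reducing the degree.** We claim that some polynomial $\tilde P$ of degree at most $D$ has $\tilde P(0)=1$ and $|\tilde P-P|\le r$ on $[0,b]$. In case (i), take $\tilde P=P$, whose degree is at most $n\le D$.

In case (ii), put $k=n/\tau_b\le(D+1)/5000$. Average (7) and (8) over the $h_i\ge b$ with weights $s_i/(h_i\tau_b)$. This gives an eigenvalue $h\ge b$ with
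$$\|R_h\|_F^2\le200k,\qquad\|a_h\|^2\le8r^2/\tau_b.$$
For $\lambda=h(1+u)$, we have $I-\lambda U=(I-hU)(I-uR_h)$, and the two factors commute. Hence
$$P(\lambda)=1+(1+u)\sum_{j\ge0}u^j\,a_h^\top R_h^j\vartheta.$$
Define $\tilde P$ by keeping only the terms $j<D$ in the sum. Its degree is at most $D$, and $\tilde P(0)=1$.

For $j\ge\max\{D,1\}$, we have $k/j\le1/2500$. Lemma C.2 and $j!\ge(j/3)^j$ then give $\|R_h^j\|\le(600k/j)^{j/2}\le2^{-j}$. The bound $\|R_h^j\|\le2^{-j}$ also holds for $j=0$. On $[0,b]$ we have $-1\le u\le0$. Since $\|\vartheta\|\le\sqrt n$,
$$|P(\lambda)-\tilde P(\lambda)|\le\sqrt{8k}\,2^{1-D}\,r\le r.$$
This proves the claim.

Lemma C.1, Cauchy–Schwarz and (8) now give
$$1\le2\sum_j\pi_j|\tilde P(\lambda_j)|\le2(2r+r).$$
So $r\ge1/6$, and $f(\hat\theta)-f^*\ge1/72=\Delta/36$. ∎

## D Proof of Theorem 5.1

The construction uses the classical maximum of affine functions [23], the path quadratic [11], and a norm term that makes large queries uninformative, as in [20]. The new element is the family of pieces activated by the noise.

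### D.1 The problem

Set
$$k=q^7,\quad\gamma=\frac1{2\sqrt k},\quad\Gamma=\frac1{10q},\quad\eta=\frac{\Gamma^2}q,\quad\delta=q^{-6},\quad R=500q^7,\quad\mu=R^{-2}.$$
For $q\ge4$,
$$\delta\le\gamma,\qquad2\gamma^2+\Gamma\delta<\eta,\qquad(2+\sqrt q)\delta\le\Gamma/q.\tag{9}$$

The *core space* has coordinates $y_j$ for $1\le j\le k$. For each $1\le s\le q^9$, it also has a block $z_s\in\mathbb R^q$ and coordinates $w_{s,i}$ for $1\le i\le2/\eta$. Let $A$ vanish on the $y$ and $w$ coordinates, and act on each block $z$ through the quadratic form
$$z^\top Az=\sum_{l<q}(z^{(l)}-z^{(l+1)})^2+(z^{(q)})^2.$$
On a block, $A$ is tridiagonal and
$$\|A\|\le4,\qquad(A^{-1})_{11}=q,\qquad\mathbf 1^\top Az=z^{(q)}.\tag{10}$$

Let $h_0$ be the maximum of the *chain pieces*
$$-\gamma y_j-4j\gamma^2$$
and the *blocking pieces*
$$\Gamma\operatorname{dist}\big(z_s,[-\delta,\delta]^q\big)-\Gamma w_{s,i}-i\eta.$$
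It is convex and $\frac12$-Lipschitz, with $h_0(0)=-4\gamma^2$.

The ambient space consists of $m$ copies of the core space, with $A$ acting on every copy. Let $P$ be the projection on the first copy. The coordinates $y,z,w$ and the function $h_0$ always refer to that copy. Put $H=A+\mu I$ and
$$h(p)=\max\{h_0(p),\ \|p\|-R\},\qquad f(\theta)=\min_p\Big\{h(p)+\tfrac12\|\theta-p\|^2\Big\}+\tfrac12\|\theta\|_H^2.$$
Then $H\preceq\nabla^2f\preceq6I$, and $6/\mu=\kappa$. This proves item 1.

The noise is $\pm q^{-1/2}$ times the first basis vector of a block $z_s$, where the sign and $s$ are uniform. By (10), $\|\epsilon\|_{H^{-1}}^2\le1$. For each $\lambda$, the norm $\|\epsilon\|_{(H+\lambda I)^{-1}}$ is deterministic, so the moment bound holds with $M=1$.

The point of the first copy with $y_j=3/\gamma$, $w_{s,i}=3/\Gamma$ and $z=0$ has squared norm $9(4+20000)q^{14}\le(R-3)^2$. Hence $f^*\le-3+\frac12$. Since $h$ is 1-Lipschitz, $-1\le f(0)\le0$. So $\Delta\ge1$, which proves item 2.

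These bounds also show that $f(\hat\theta)\ge-1$ implies $f(\hat\theta)-f^*\ge\Delta/2$. It remains to prove that $f(\hat\theta)\ge-1$ with probability at least $0.9$.

### D.2 The form of the responses

Apply Lemma B.1. Let $\mathcal Z$ be the span of the projections of $\zeta_1,\dots,\zeta_{n+1}$ on the eigenspaces of $A$. This space is invariant under $A$. With probability tending to one as $m\to\infty$,
$$\|Pv\|\le\frac\delta{4R}\|(I-P)v\|\qquad\text{for all }v\in\mathcal Z.\tag{11}$$
Indeed, in each eigenspace, the Gaussian matrix restricted to the first copy has a fixed size. Its restriction to the other copies has least singular value of order $\sqrt m$. The eigenspaces are orthogonal and invariant under $P$, so these bounds combine. From now on, assume (11).

Let $p_t$ be the minimizer in the definition of $f(\theta_t)$. Its optimality condition can be written
$$\theta_t=b_t(p_t+a_t),\qquad b_t\ge1.$$
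Here $a_t$ is a combination of subgradients of the pieces of $h_0$ that attain $h(p_t)$, with nonnegative weights of total at most one. The factor $b_t$ absorbs the gradient of the norm term. Let $\lambda_{t,s}$ be the total weight of the blocking pieces with index $s$.

The response is $g_t=\theta_t-p_t+H\theta_t+\epsilon_t$. By induction and Lemma B.1, we can write
$$p_t+a_t=u_t+v_t,\qquad u_t\in\operatorname{span}(Y_1,\dots,Y_{t-1}),\quad v_t\in\mathcal Z,$$
where
$$Y_t=b_tAu_t+a_t+\epsilon_t.$$
The induction works because $g_t-Y_t$ lies in $\operatorname{span}(Y_1,\dots,Y_{t-1})+\mathcal Z$. All of $u_t,a_t,Y_t$ lie in the first copy.

Call time $t$ *moderate* if $\|p_t\|\le2R$. At other times only the norm term is active, so $a_t=0$. At a moderate time, $(I-P)v_t=(I-P)p_t$, and (11) gives $\|Pv_t\|<\delta$.

**Lemma D.1.** *Suppose the noise first hits block $s$ at time $r$. Then $z_s(Y_t)=0$ for $t<r$, and $z_s(u_t)=z_s(a_t)=0$ for $t\le r$. For $r<t<r+q$,*
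$$|\mathbf 1^\top z_s(Y_t-\epsilon_t)|\le\sqrt q\,\Gamma\lambda_{t,s}.$$

*Proof.* If an entry of $z_s(a_t)$ is nonzero, the same entry of $z_s(p_t)$ has the same sign and magnitude at least $\delta$. Since $\|Pv_t\|<\delta$, that entry of $z_s(u_t)$ is nonzero. So $a_t$ never enlarges the support in a block, which proves the first claim.

The noise only touches the first entry, and $A$ is tridiagonal. Hence $z_s(u_t)$ is supported on its first $t-r$ entries. For $t<r+q$, (10) gives $\mathbf 1^\top z_s(Au_t)=0$. Finally, $\|z_s(a_t)\|\le\Gamma\lambda_{t,s}$. ∎

Let $j_t$ be the largest index of a chain piece that has had positive weight by time $t$, or zero if there is none. Consider a moderate time $t$ with $j=j_{t-1}+1\le k$. For $j'\ge j$ we have $y_{j'}(u_t)=0$, so $-\gamma\le y_{j'}(p_t)\le2\gamma$. The value of piece $j'$ thus lies between $-(4j'+2)\gamma^2$ and $-(4j'-1)\gamma^2$. It follows that no piece beyond $j$ is active, and that
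$$h_0(p_t)\ge-(4j+2)\gamma^2.\tag{12}$$
If $j_t=j$, we call $t$ an *advance*. In that case
$$h_0(p_t)\le-(4j-1)\gamma^2.\tag{13}$$

### D.3 Advances are far apart

Call a time a *repeat* if its noise hits a block that has been hit before.

**Lemma D.2.** *If $t_0<t$ are consecutive advances, then $t-t_0>q$ or $[t_0,t)$ contains a repeat.*

*Proof.* Suppose neither holds, and let $j=j_t$. Write
$$Pp_t=\sum_{r<t}c_rY_r-a_t+Pv_t,$$
and put
$$S=\sum_{t_0\le r<t}|c_r|,\qquad T_s=\lambda_{t,s}+\sum_{t_0\le r<t}|c_r|\lambda_{r,s}.$$
Then $\sum_sT_s\le S+1$.

First, the advance requires weight on recent responses. Applying (13) to chain piece $j-1$ gives $y_{j-1}(p_t)\ge3\gamma$. This coordinate first appeared at time $t_0$, so $y_{j-1}(p_t)\le\gamma(S+1)+\delta$. Hence $S\ge1$.

Next, fix $r\in[t_0,t)$ and let $s$ be the block hit at time $r$. This is the only hit of $s$ before time $t$. Choose the index $i\le2/\eta$ with
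$$4j\gamma^2+\eta\le i\eta<4j\gamma^2+2\eta.$$
The blocking piece $(s,i)$ has zero weight at all times up to $r$. Otherwise, consider the first such time at which its weight is positive. Its distance term vanishes there by Lemma D.1, and $w_{s,i}\ge-\delta$. By (9), its value is at most $\Gamma\delta-i\eta<-(4j+2)\gamma^2$. This contradicts (12), because the first undiscovered link at that time has index at most $j$.

It follows that $w_{s,i}(p_t)\le\Gamma T_s+\delta$. Applying (13) to piece $(s,i)$ now gives
$$\operatorname{dist}\big(z_s(p_t),[-\delta,\delta]^q\big)\le\Gamma T_s+\delta+3\eta/\Gamma.$$
On the other hand, Lemma D.1 gives
$$|\mathbf 1^\top z_s(p_t)|\ge|c_r|/\sqrt q-\sqrt q\,(\Gamma T_s+\delta).$$
Every $z\in\mathbb R^q$ satisfies $|\mathbf 1^\top z|\le\sqrt q\operatorname{dist}(z,[-\delta,\delta]^q)+q\delta$. Combining these three inequalities with (9) yields
$$|c_r|/q\le2\Gamma T_s+4\Gamma/q.$$

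Sum over the at most $q$ times $r\in[t_0,t)$, whose blocks are distinct. Since $S\ge1$,
$$S/q\le2\Gamma(S+1)+4\Gamma\le8\Gamma S=0.8\,S/q,$$
which is a contradiction. ∎

The expected number of repeats is at most $n^2/(2q^9)\le k/32$. With probability at least $15/16$, there are therefore at most $k/2$ of them. Lemma D.2 then gives
$$j_n\le1+n/q+k/2\le k-2.$$

If time $n+1$ is moderate, (12) gives $h(p_{n+1})\ge-4k\gamma^2=-1$. Otherwise $h(p_{n+1})\ge R$. In both cases $f(\hat\theta)\ge h(p_{n+1})\ge-1$. For large $m$, the bound on repeats and (11) hold together with probability at least $0.9$. This proves item 3. ∎
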